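# Global $L^1$ stability of continuification control on a ring under limited sensing, with a worst-case sharp gain threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuification controller of Maffettone, Porfiri and di Bernardo for agents on a ring with a finite sensing radius. Its known guarantee is semiglobal: the required gain grows with the initial error. The proof also needs the unsensed part $g$ of the interaction kernel to have a square-integrable derivative, which truncation generally rules out. We assume only that $g$ has bounded variation. We prove that any gain $K>\kappa_{\rm D}:=\sup\rho^{\rm d}\cdot\operatorname{Var}g$ makes every nonnegative solution converge exponentially in $L^1$ to the target density $\rho^{\rm d}$. For static targets, global solutions exist from every initial measure, and the threshold cannot be lowered in general. For such targets, convergence also holds in $L^2$ from all $L^2$ data if $g_x$ is bounded above. Without that condition, smooth densities can leave $L^2$ at every gain. We extend the global estimates to disturbances and kernel errors. Finally, for positive targets and cyclically labelled agents, an upwind discretization asymptotically places the desired number of agents in every arc, up to $K/(K-\kappa_{\rm D})$ agents.

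## I. Introduction

Continuification [1] controls a large group of agents through its density. The agent dynamics are replaced by a partial differential equation, a feedback is designed for that equation, and the feedback is converted into individual inputs. In [2] this was done for interacting agents on a ring, with a law that evaluates the interaction kernel $f$ over the whole ring.

Maffettone, Porfiri and di Bernardo [3] replaced $f$ in this law by its truncation $\hat f$ to a sensing interval. Let $g=\hat f-f$, and let $M$ and $L$ bound the $L^2$ norms of the target density and its derivative. Their main theorem gives convergence from initial errors of $L^2$ norm below $r_0$, provided the gain satisfies
$$K>(M+r_0/2)\|g_x\|_2+L\|g\|_2 .\tag{1}$$
For nonconstant $g$, no gain satisfies (1) for all $r_0$. Moreover, $g$ jumps at the sensing radius unless $f$ vanishes there, and then the right-hand side is infinite.

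Later work treats higher dimensions [4] and distributed density estimation [5]. The 2026 survey [6] still reports semiglobal stability under limited sensing, and names finite-population guarantees as the leading open problem. Emerick, Chhatoi and Bamieh [7] prove global exponential stability for a local controller, with non-interacting agents. Kalise, Moschen and Pavliotis [8] treat finitely many noisy agents under a moment feedback. Their guarantee requires $C^2$ potentials, is local, and holds over exponentially long times.

Our aim is a global theory for the closed loop of [3]. Theorem 1 gives exponential $L^1$ convergence of all nonnegative solutions for every kernel of bounded variation. Its gain threshold is independent of the initial state and never exceeds the right-hand side of (1) with $r_0=0$. The change of norm is necessary, since for the Morse kernel simulated in [3] some smooth densities develop atoms at every gain. A one-sided condition on $g$ restores global convergence in $L^2$.

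Section II develops the main tool, a comparison lemma for the mass in a union of arcs. Section III describes the closed loop. Sections IV and V treat limited sensing and structural perturbations, including sharpness of the threshold. Section VI treats finitely many agents and, under stronger assumptions, higher dimensions.

## II. Mathematical preliminaries

Let $\mathcal S=\mathbb R/2\pi\mathbb Z$. We identify functions and measures on $\mathcal S$ with their periodic lifts, and write $*$ for circular convolution. For a measure, $\|\cdot\|_1$ is the total variation norm.

**Definition 1 (Variation).** $\operatorname{Var}\psi$ is the pointwise variation of $\psi$ around $\mathcal S$. For $g$ of bounded variation (BV), $[g](z)$ is the closed interval with endpoints $g(z^-)$ and $g(z^+)$. We normalize $g$ so that $g(z)\in[g](z)$. Every selection from $[g]$ then has variation $\operatorname{Var}g=\|g_x\|_1$.

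**Definition 2 (Arc functionals).** For a signed measure $w$, let $\Phi_m(w)$ be the supremum of $w(B)$ over unions $B$ of at most $m$ arcs. Arcs may be open, closed, half-open, empty or all of $\mathcal S$. If $w$ has zero mass, its *discrepancy* is
$$\|w\|_{\rm D}:=\sup_{I\text{ arc}}|w(I)|=\Phi_1(w)\le\tfrac12\|w\|_1 .$$

As $m\to\infty$, $\Phi_m(w)$ increases to $w^+(\mathcal S)$, which equals $\frac12\|w\|_1$ when $w$ has zero mass.

Let $\mathcal B_m$ consist of the sets $B=\bigcup_{k\le m}[a_k,b_k]$ with $a_1\le b_1\le\dots\le a_m\le b_m\le a_1+2\pi$. Put $\partial_B\psi=\sum_k(\psi(b_k)-\psi(a_k))$. The complementary arcs give the opposite sum, so
$$|\partial_B\psi|\le\tfrac12\operatorname{Var}\psi.\tag{2}$$

**Lemma 1 (Koksma's inequality on the circle, cf. [9]).** *If $w$ has zero mass, then $|\int\psi\,dw|\le\frac12\operatorname{Var}\psi\,\|w\|_{\rm D}$.*

*Proof.* Let $\psi$ be a step function. For $s$ between its extreme values, $\{\psi>s\}$ consists of $n(s)$ arcs, and $2\int n(s)\,ds=\operatorname{Var}\psi$. The claim follows from $\int\psi\,dw=\int w(\{\psi>s\})\,ds$. Every BV function is a uniform limit of step functions of no larger variation. ∎

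We will consider the equation
$$\rho_t+(\rho v)_x=G-K\rho ,\qquad K>0.\tag{3}$$
Its solutions are weakly continuous curves of finite nonnegative measures that satisfy it in distributions. The next lemma is an inequality of Kruzhkov type [10] that requires no regularity of $v$.

**Lemma 2 (Arc comparison).** *Let $\rho$ solve (3) on $[0,T]$, with $v$ bounded and Borel and $G$ continuous. Let $\sigma\ge0$, with $\sigma$ and $\sigma_t$ continuous, and set $Z=G-K\sigma-\sigma_t$. Suppose that $r$ is integrable and that, for almost every $t$,*
$$\int_BZ\,dx-\partial_B(\sigma v)\le r(t)\qquad\text{for all }B\in\mathcal B_m.\tag{4}$$
*Then $w=\rho-\sigma$ satisfies*
$$\Phi_m(w(t))\le \mathrm e^{-Kt}\Phi_m(w(0))+\int_0^t\mathrm e^{-K(t-s)}r(s)\,ds .$$

*Proof.* Let $\phi$ be a smooth, even, log-concave mollifier supported in $[-\varepsilon,\varepsilon]$. A superscript $\varepsilon$ denotes convolution with $\phi$. For almost every $t$, and all $x$,
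$$w^\varepsilon_t=-Kw^\varepsilon+Z^\varepsilon-((\rho v)^\varepsilon)_x .$$
The function $y(t)=\Phi_m(w^\varepsilon(t))=\max_{B\in\mathcal B_m}\int_Bw^\varepsilon dx$ is Lipschitz. At almost every $t$, any maximizer $B$ gives
$$y'=-Ky+\int_BZ^\varepsilon dx-\partial_B\big((\rho v)^\varepsilon\big).\tag{5}$$
Merge touching arcs of $B$ and discard degenerate ones. Each remaining endpoint $x$ can be moved in both directions, so maximality gives $\rho^\varepsilon(x)=\sigma^\varepsilon(x)$.

Define probability measures on $\mathbb R$ by
$$P_x(dz)=\frac{\phi(x-z)\,(\rho(dz)+\varepsilon\,dz)}{\rho^\varepsilon(x)+\varepsilon}.$$
The measure $P_x$ is supported within distance $\varepsilon$ of $x$. Hence, at an endpoint of $B$,
$$(\rho v)^\varepsilon(x)=(\sigma^\varepsilon(x)+\varepsilon)\int v\,dP_x-\varepsilon v^\varepsilon(x)=\int\sigma v\,dP_x+o(1),$$
where $o(1)$ is uniform in $x$ and $t$ as $\varepsilon\to0$.

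For $x<x'$, log-concavity makes $\phi(x'-z)/\phi(x-z)$ nondecreasing in $z$. A monotone likelihood ratio implies stochastic order [11], so the quantile function $Q(x,s)$ of $P_x$ is nondecreasing in $x$. Also $Q(x+2\pi,s)=Q(x,s)+2\pi$. Applying $Q(\cdot,s)$ to the endpoints of $B$ therefore gives a set $B_s\in\mathcal B_m$, and moves each endpoint by at most $\varepsilon$. If $B$ has no endpoints, take $B_s=B$. Now (5) and (4) yield
$$y'=-Ky+\int_0^1\Big[\int_{B_s}Z\,dx-\partial_{B_s}(\sigma v)\Big]ds+o(1)\le-Ky+r+o(1).$$

It remains to integrate and use $\Phi_m(w^\varepsilon)\to\Phi_m(w)$. Averaging over translates gives $\Phi_m(w^\varepsilon)\le\Phi_m(w)$. The matching lower limit holds because every arc can be approximated in $|w|$-measure by arcs whose endpoints are not atoms. ∎

**Lemma 3 (Existence).** *Let $g$ be BV. Let $b$ be bounded, Borel and uniformly Lipschitz in $x$. Let $G\ge0$ be continuous with $\int G\,dx=KN$. For every measure $\rho^0\ge0$ of mass $N$, equation (3) has a global solution of mass $N$ starting from $\rho^0$, with*
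$$v(x,t)=b(x,t)-\int\gamma(x,y,t)\,\rho(dy,t)$$
*for some Borel function $\gamma(x,y,t)\in[g](x-y)$.*

*Proof.* Replace $g$ by a mollification $g_n$ and follow Dobrushin [12]. Given a curve $\mu$ of nonnegative measures of mass $N$, let $X_{s,t}$ be the flow of $b-g_n*\mu$, and set
$$\rho(t)=\mathrm e^{-Kt}(X_{0,t})_\#\rho^0+\int_0^t\mathrm e^{-K(t-s)}(X_{s,t})_\#G(s)\,ds .$$
This curve is nonnegative and has mass $N$. By Grönwall's inequality, on bounded time intervals the outputs for $\mu$ and $\mu'$ differ in Wasserstein distance by at most $C_n\int_0^tW_1(\mu,\mu')\,ds$. Picard iteration gives a global fixed point $\rho_n$.

The velocities are bounded uniformly in $n$, so the curves $\rho_n$ are equi-Lipschitz in $W_1$. A subsequence converges to some $\rho$, locally uniformly in time. Along a further subsequence, $g_n(x-y)\rho_n(dx)\rho_n(dy)dt$ converges to $\gamma\,\rho(dx)\rho(dy)dt$ with $\gamma$ bounded.

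The upper semicontinuous function $\max[g]$ is a decreasing limit of continuous functions $h$. For each of them, $g_n\le h+o(1)$ uniformly. Thus $\gamma\le\max[g](x-y)$ almost everywhere, and likewise $\gamma\ge\min[g](x-y)$. Redefine $\gamma$ on a null set and pass to the limit in (3). ∎

## III. Continuification control

As in [2], [3], the agents obey
$$\dot x_i=\sum_{j=1}^Nf(x_i-x_j)+u_i ,\tag{6}$$
and their density, of mass $N$, is modelled by $\rho_t+[\rho\,(f*\rho)]_x=q$. We assume that $f$ is BV.

The target $\rho^{\rm d}(x,t)\ge0$ is $C^1$, has mass $N$, and satisfies $\|\rho^{\rm d}\|_2\le M$ and $\|\rho^{\rm d}_x\|_2\le L$ at all times. In particular, $R:=\sup\rho^{\rm d}$ is finite.

Let $e=\rho^{\rm d}-\rho$ and $V^{\rm d}=f*\rho^{\rm d}$. For a sensing radius $\Delta$, let $\hat f=f\mathbf 1_{[-\Delta,\Delta]}$. The control is
$$q=Ke-(eV^{\rm d})_x-[\rho\,(\hat f*e)]_x+\big\{\rho^{\rm d}_t+(\rho^{\rm d}V^{\rm d})_x\big\}.\tag{7}$$
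In [3] the target is assumed to make the term in braces vanish, and (7) is then exactly the law studied there. Keeping this feedforward term allows other targets. Substitution gives the error equation of [3],
$$e_t=-Ke+[\rho\,(g*e)]_x,\qquad g=\hat f-f.\tag{8}$$

**Definition 3 (Solution).** A solution of (8) is a solution $\rho\ge0$ of (3), of mass $N$, with
$$G=K\rho^{\rm d}+\rho^{\rm d}_t,\qquad v(x,t)=\int\gamma(x,y,t)\,e(dy,t),$$
for some Borel function $\gamma(x,y,t)\in[g](x-y)$.

If $g$ is continuous or $\rho(t)$ has no atoms, then $v=g*e$. The definition therefore includes all nonnegative classical and $L^2$ solutions. The selection $\gamma$, in the spirit of Filippov [13], continues solutions past concentration; see [14] for measure solutions of aggregation equations. We do not claim uniqueness, and our estimates hold for every solution.

## IV. Limited sensing capabilities

### A. Global convergence

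Define the finite constants
$$\kappa_{\rm D}=R\operatorname{Var}g,\qquad \kappa_1=\sup_{t,y}\operatorname{Var}\big(\rho^{\rm d}(\cdot,t)\,g(\cdot-y)\big),\qquad\kappa=\min\{\kappa_{\rm D},\kappa_1\}.$$
If $g_x\in L^2$, the product rule and the Cauchy–Schwarz inequality give
$$\kappa\le\kappa_1\le M\|g_x\|_2+L\|g\|_2 .\tag{9}$$
Thus every gain allowed by (1), for any $r_0$, exceeds $\kappa$.

**Theorem 1 (Global exponential stability with limited sensing).** *Let $g$ be any BV kernel. Every solution of (8) satisfies, on its interval of existence,*
$$\|e(t)\|_{\rm D}\le\mathrm e^{-(K-\kappa_{\rm D})t}\|e(0)\|_{\rm D},\tag{10}$$
$$\|e(t)\|_1\le\min\big\{\mathrm e^{-(K-\kappa_1)t},\ (1+Ct)\,\mathrm e^{-(K-\kappa_{\rm D})t}\big\}\,\|e(0)\|_1,\tag{11}$$
*where $C=\frac14\operatorname{Var}g\,\sup_t\|\rho^{\rm d}_x\|_1$.*

*If $K\rho^{\rm d}+\rho^{\rm d}_t\ge0$, as for every static target, a global solution exists from every nonnegative initial measure of mass $N$. If also $K>\kappa$, then $e=0$ is globally exponentially stable in $\|\cdot\|_1$.*

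*Proof.* Existence is Lemma 3 with $b=g*\rho^{\rm d}$. For the estimates, apply Lemma 2 with $\sigma=\rho^{\rm d}$, so that $Z=0$.

Lemma 1, applied to $y\mapsto\gamma(x,y,t)$, gives
$$\sup_x|v|\le\tfrac12\operatorname{Var}g\,\|e\|_{\rm D}.\tag{12}$$
For $m=1$ we have $|\partial_B(\rho^{\rm d}v)|\le2R\sup|v|\le\kappa_{\rm D}\|e\|_{\rm D}$. Hence
$$\mathrm e^{Kt}\|e(t)\|_{\rm D}\le\|e(0)\|_{\rm D}+\kappa_{\rm D}\int_0^t\mathrm e^{Ks}\|e(s)\|_{\rm D}\,ds,$$
and Grönwall's inequality gives (10).

For general $m$, (2) shows that (4) holds whenever $2r\ge\operatorname{Var}(\rho^{\rm d}v)$. Letting $m\to\infty$, we obtain
$$\mathrm e^{Kt}\|e(t)\|_1\le\|e(0)\|_1+\int_0^t\mathrm e^{Ks}\,2r(s)\,ds.\tag{13}$$
Since $\rho^{\rm d}v=\int\rho^{\rm d}\gamma(\cdot,y,t)\,e(dy)$, we may take $2r=\kappa_1\|e\|_1$. Alternatively, (12) and (10) give
$$\operatorname{Var}(\rho^{\rm d}v)\le R\operatorname{Var}v+\|\rho^{\rm d}_x\|_1\sup|v|\le\kappa_{\rm D}\|e\|_1+C\mathrm e^{-(K-\kappa_{\rm D})t}\|e(0)\|_1 .$$
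Inserting these two choices in (13) and applying Grönwall's inequality proves (11). ∎

The threshold is attained for a dense set of sensing radii.

**Proposition 1 (An exact threshold).** *Let $f(z)=\operatorname{sign}z$ on $(-\pi,\pi)$ and $\rho^{\rm d}\equiv R=N/2\pi$. Let $\Delta=j\pi/k$, with $0<j<k$, $j$ odd and $k$ even. Then $\kappa=4R$, and for every $0<K<\kappa$ equation (8) has a stationary solution with $e\ne0$.*

*Proof.* Here $g_x=2\delta_\pi-\delta_\Delta-\delta_{-\Delta}$, so $\kappa=4R$. Put $h=\pi/k$ and $\theta=R-K/4>0$. For $x\in[0,h)$ and $\xi=x-h/2$, define
$$s(\xi)=\tfrac12\sqrt{\theta^2h^2+K\theta(h^2/4-\xi^2)},\qquad E(x)=\theta\xi+s(\xi)\ge0 .$$
Then $E(0)=0$ and $E(h^-)=\theta h$. Extend $E$ to an odd, $2h$-periodic function, and set $e=E_x$.

On $(0,h)$ we have $v=g_x*E=2(E(x)+E(h-x))=4s$. Since $4ss'=-K\theta\xi$,
$$\rho v=(K/4-s')\,4s=KE .$$
In particular $\rho\ge0$ there. By symmetry, both conclusions hold on $(-h,0)$. At odd multiples of $h$, the measure $\rho$ has atoms of mass $2\theta h$. With the midpoint selection $\gamma$, symmetry gives $v=0$ at these atoms. Thus $\rho v=KE\,dx$ as measures, and $(\rho v)_x=Ke$. ∎

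### B. Convergence in $L^2$

Let $\nu$ be the negative part of the measure $g_x$, and put $\kappa_0=\sup_{x,t}\nu*\rho^{\rm d}$. Then $\kappa_0\le\kappa_{\rm D}/2$, and $\kappa_0\le M\|g_x\|_2$ when $g_x\in L^2$. The gain condition below therefore follows from $K>\kappa_{\rm D}$, and also from (1) with $r_0=0$.

**Theorem 2 (Global convergence in $L^2$).** *Suppose that $g_x\le\Lambda\,dx$ for a constant $\Lambda$, that $\rho^{\rm d}_t$ is bounded, and that $K>\max\{\kappa,\kappa_0\}$. Then every global solution of (8) with $\rho^0\in L^2$ stays in $L^2$, and $\|e(t)\|_2\to0$ exponentially.*

The condition on $g$ allows downward jumps. It holds if $f$ is odd, Lipschitz on the unsensed arc $[\Delta,2\pi-\Delta]$, and repulsive at the sensing radius, meaning $f(\Delta)\ge0$.

*Proof.* Write $g_x=p\,dx-\nu$ with $0\le p\le\Lambda$. For $a<b$,
$$\gamma(b,y,t)-\gamma(a,y,t)=\int_a^bp(x-y)\,dx-\vartheta(y),\qquad0\le\vartheta(y)\le\nu([a-y,b-y]).$$
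Integrate against $e$, using $e\le\rho^{\rm d}$ in the second term. This gives
$$v(b)-v(a)\ge-(b-a)(\Lambda\|e\|_1+\kappa_0).$$
By Theorem 1, it follows that $-\partial_Bv\le c(t)|B|$, where $c(t)=\kappa_0+C_0\mathrm e^{-\beta t}$ for some $C_0,\beta>0$.

For $\alpha\ge0$, let $A$ solve $\dot A=(c-K)A+\sup|G|$ with $A(0)=\alpha$. Then $A=A_*+\alpha\lambda$, where $\lambda(t)=\exp\int_0^t(c-K)$ and $A_*$ is the solution for $\alpha=0$. Both $\lambda$ and $A_*$ are bounded, because $K>\kappa_0$.

With $\sigma=A(t)$, condition (4) holds with $r=0$ for all $m$. Hence
$$(\rho(t)-A_*-\alpha\lambda)^+(\mathcal S)\le\mathrm e^{-Kt}\int(\rho^0-\alpha)^+dx .$$
Letting $\alpha\to\infty$ shows that $\rho(t)$ has no singular part. Integrating over $\alpha\ge0$ gives
$$\|(\rho(t)-A_*)^+\|_2^2\le\lambda\,\mathrm e^{-Kt}\|\rho^0\|_2^2 .$$
Finally, $|e|\le\min\{|e|,A_*+R\}+(\rho-A_*)^+$, so
$$\|e(t)\|_2\le\big((A_*+R)\|e(t)\|_1\big)^{1/2}+(\lambda\,\mathrm e^{-Kt})^{1/2}\|\rho^0\|_2 .$$
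Both terms decay exponentially. ∎

The one-sided condition cannot be dropped. The obstruction is a two-cluster version of blow-up in aggregation equations [15].

**Proposition 2 (Concentration at every gain).** *Let $g$ be odd, BV and zero near the origin, with $\alpha:=g(\pi^+)>0$. Let $K>0$ and $K\rho^{\rm d}+\rho^{\rm d}_t\ge0$. There is a smooth positive $\rho^0$ such that every global solution starting from it has atoms on a set of times of positive measure.*

*Proof.* Put $b=g*\rho^{\rm d}$. By the intermediate value theorem, we can choose the origin so that $b(0,0)=b(\pi,0)=:b_0$. Set
$$W=2N\sup|g|,\qquad T=\frac{128\,\varepsilon}{\alpha N},\qquad\delta=\varepsilon+WT .$$
Choose a smooth positive $\rho^0$ with mass at least $N/2-\varepsilon$ within distance $\varepsilon$ of each of $0$ and $\pi$. Error terms below refer to $\varepsilon\to0$, uniformly over solutions and $t\le T$.

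Since $|v|\le W$ and $G\ge0$, the closed $\delta$-neighbourhoods of $0$ and $\pi$ each keep mass at least $\mathrm e^{-KT}(N/2-\varepsilon)$. Let $\mu_1,\mu_2$ be the restrictions of $\rho$ to them, with the second translated by $-\pi$. Each has mass $N/2+o(1)$, and the remaining mass is $o(1)$.

Let $\psi(z)=(3\delta-|z-\pi|)^+$ on $[0,2\pi]$, and put $I(t)=\iint\psi(x-y)\,\rho(dx)\rho(dy)$. Then
$$I(0)\ge\tfrac12N^2(3\delta-2\varepsilon)-o(\varepsilon),\qquad I(T)\le\tfrac32N^2\delta+o(\varepsilon).$$
Thus $I(T)-I(0)\le N^2\varepsilon+o(\varepsilon)$.

Suppose that $\rho(t)$ has no atoms for almost every $t\le T$. Mollifying $\psi$ then justifies
$$\dot I=2\int(\psi'*\rho)\,v\,d\rho+O(\delta).$$
Put $H_k=\operatorname{sign}*\mu_k$, with convolution on the line. On the first cluster, $\psi'*\rho=-H_2+o(1)$ and $v=b_0-\alpha H_2+o(1)$. The same formulas hold on the second cluster with $H_1$. The terms in $b_0$ cancel by antisymmetry, so
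$$\dot I=2\alpha\Big(\int H_2^2\,d\mu_1+\int H_1^2\,d\mu_2\Big)+o(1).$$
Suppose, without loss of generality, that $\mu_1$ has the smaller lower quartile. To the left of that quartile, $\mu_1$ has mass $N/8+o(1)$ and $|H_2|\ge N/4-o(1)$. Hence $\dot I\ge\alpha N^3/64-o(1)$, and $I(T)-I(0)\ge2N^2\varepsilon-o(\varepsilon)$. This is a contradiction for small $\varepsilon$. ∎

*Example.* The simulations in [3] use $f(z)=\operatorname{sign}(z)(\mathrm e^{-|z|}-\frac12\mathrm e^{-2|z|})$ on $(-\pi,\pi)$. For every $\Delta<\pi$ we have $g_x\notin L^2$, so (1) gives no admissible gain. Since $f$ is positive and decreasing on $(0,\pi)$, we have $\operatorname{Var}g=4f(\Delta)<2$.

For the von Mises target used there, with concentration $4$ and $N=100$, we have $R<77$. Thus (7) with $K\ge154$ is globally exponentially stabilizing in $L^1$ for every sensing radius. However, $g(\pi^+)=f(\pi^-)>0$ when $\Delta<\pi$. By Proposition 2, no gain keeps all smooth initial densities in $L^2$.

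## V. Structural perturbations

### A. Disturbances and kernel errors

The perturbations considered separately in [3] are cases of
$$e_t=-Ke+[\rho\,(g*e+d)]_x+(ea)_x ,\qquad a=0\ \text{ or }\ a=g*\rho^{\rm d}.\tag{14}$$
Here $d$ is a bounded Borel velocity disturbance. The second choice of $a$ arises when a kernel $f+g$ replaces $f$ in both feedback convolutions of (7).

With $v$ as in Definition 3, we interpret (14) as (3) with velocity $v+d-a$ and source
$$G_a=K\rho^{\rm d}+\rho^{\rm d}_t-(\rho^{\rm d}a)_x .$$
Lemma 3 gives global solutions from all initial measures if $G_a\ge0$ and $d$ is uniformly Lipschitz in $x$.

**Theorem 3 (Global input-to-state bounds).** *Let $g$ be BV. Every solution of (14) satisfies*
$$\|e(t)\|_{\rm D}\le\mathrm e^{-(K-\kappa_{\rm D})t}\|e(0)\|_{\rm D}+\frac{2R\sup|d|}{K-\kappa_{\rm D}}\qquad\text{if }K>\kappa_{\rm D},$$
$$\|e(t)\|_1\le\mathrm e^{-(K-\kappa_1)t}\|e(0)\|_1+\frac{\sup_t\operatorname{Var}(\rho^{\rm d}d)}{K-\kappa_1}\qquad\text{if }K>\kappa_1 .$$

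*Proof.* Take $\sigma=\rho^{\rm d}$ in Lemma 2, so that $Z=-(\rho^{\rm d}a)_x$. The left-hand side of (4) is
$$-\partial_B(\rho^{\rm d}a)-\partial_B\big(\rho^{\rm d}(v+d-a)\big)=-\partial_B(\rho^{\rm d}v)-\partial_B(\rho^{\rm d}d).$$
The first term on the right is bounded as in Theorem 1. The second is at most $2R\sup|d|$ for $m=1$, and at most $\frac12\operatorname{Var}(\rho^{\rm d}d)$ for every $m$. Grönwall's inequality gives both bounds. ∎

When $g=0$, these bounds hold for every $K>0$, and the first involves no derivative of $d$. The $L^2$ bound in [3] requires $2K>\sup|d_x|$.

### B. The exact robustness margin

For each positive static target, the worst-case local and global gain thresholds of (8) coincide.

**Theorem 4 (Exact margin).** *Let $\rho^{\rm d}>0$ be static and let $\Gamma>0$. If $K>R\Gamma$, then (8) is globally exponentially stable in $L^1$ for every $g$ with $\operatorname{Var}g\le\Gamma$. If $0<K<R\Gamma$, there is an odd trigonometric polynomial $g$ with $\operatorname{Var}g\le\Gamma$ for which $e=0$ is Lyapunov unstable in $L^1$.*

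*Proof.* The first claim follows from Theorem 1. For the second, choose a smooth $\chi\not\equiv0$ supported in $\{\rho^{\rm d}>K/\Gamma\}$. Let $\varphi=\chi\cos kx$, and let $g$ be odd with
$$g_x=\tfrac\Gamma4(2\delta_0-\delta_{\pi/k}-\delta_{-\pi/k}).$$
Then $g_x*\varphi=\Gamma\varphi+O(1/k)$. For large $k$, therefore,
$$\int\varphi\,(g_x*\varphi)\,dx>K\int\varphi^2/\rho^{\rm d}\,dx .$$
Replace $g$ by a Fejér mean of high order. This preserves the strict inequality and does not increase the variation.

The operator $\mathcal Lu=g_x*(\rho^{\rm d}u)$ has finite rank and is self-adjoint on $L^2(\rho^{\rm d}dx)$, whose norm we denote by $\|\cdot\|$. Testing with $\varphi/\rho^{\rm d}$ shows that its top eigenvalue $\lambda$ exceeds $K$. Let $P$ project orthogonally onto the top eigenspace, and let $\lambda'<\lambda$ be the next eigenvalue. Fix $\beta>0$ with $\lambda'-K<\beta<\lambda-K$.

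The field $v=g*e$ lies in a fixed finite-dimensional space of trigonometric polynomials, and
$$v_t=(\mathcal L-K)v-g_x*(ev),\qquad\|g_x*(ev)\|\le C_1\|e\|_1\|v\| .$$
Following Chetaev's method [16], put $Y=\|Pv\|^2-\|v-Pv\|^2$. Then
$$\tfrac12\dot Y-\beta Y\ge(\lambda-K-\beta)\|Pv\|^2+(\beta+K-\lambda')\|v-Pv\|^2-C_1\|e\|_1\|v\|^2 .$$
The right-hand side is nonnegative while $\|e\|_1\le\eta_0$, for a fixed $\eta_0>0$.

Let $u_0$ be a top eigenfunction and take $e(0)=\eta\,(\rho^{\rm d}u_0)_x$. For small $\eta>0$ the initial density is positive, and $v(0)=\eta\lambda u_0$ gives $Y(0)>0$. Thus $Y$ grows exponentially while $\|e\|_1\le\eta_0$. Since $Y\le C_2\|e\|_1^2$, the error must exceed $\eta_0$, however small $\eta$ is. ∎

## VI. Finite populations and higher dimensions

### A. Finitely many agents

Let $\rho^{\rm d}>0$ and $F(x,t)=\int_0^x\rho^{\rm d}(y,t)\,dy$. In [3], the control velocity $U$ is recovered from $(\rho U)_x=-q$. For (7), this gives, where $\rho>0$,
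$$U=\frac{c(t)-F_t-KE}{\rho}+\hat f*e-V^{\rm d}.$$
Here $E_x=e$, and $c$ is an integration constant, which we take to be any continuous function of time.

We discretize $1/\rho$ by the gap to the upwind neighbour, as in follow-the-leader schemes [17]. We use cumulative mass as an agent label, an idea that appears in [18].

Label the agents so that $x_1\le\dots\le x_N\le x_1+2\pi$, and put $x_{i+N}=x_i+2\pi$. Let $e^N=\rho^{\rm d}-\sum_{j=1}^N\delta_{x_j}$. Fix a cap $\bar\ell\in[1,\infty]$ and define
$$\xi_i=F(x_i,t)-i,\qquad J_i=c-F_t(x_i,t)-K\xi_i,\qquad\ell_i=\min\{\bar\ell,\,F(x_{i+1},t)-F(x_i,t)\}.$$
With $J^\pm=\max\{\pm J,0\}$, the inputs are
$$u_i=\frac{J_i^+\ell_i-J_i^-\ell_{i-1}}{\rho^{\rm d}(x_i,t)}+(\hat f*e^N)(x_i)-V^{\rm d}(x_i,t).\tag{15}$$
If every arc of length $\Delta$ has target mass at least $\bar\ell$, this law is local. Besides the prescribed data, agent $i$ then needs only its label, its lifted position, and the agents within distance $\Delta$.

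The closed loop (6), (15) is
$$\dot x_i=\frac{J_i^+\ell_i-J_i^-\ell_{i-1}}{\rho^{\rm d}(x_i,t)}+v_i,\qquad v_i=(g*\rho^{\rm d})(x_i,t)-\sum_{j=1}^N\gamma_{ij}.\tag{16}$$
A solution is an ordered, locally Lipschitz trajectory that satisfies (16) almost everywhere, with $\gamma_{ij}(t)\in[g](x_i-x_j)$.

**Theorem 5 (Global guarantee for every $N$).** *Let $g$ be BV, $\rho^{\rm d}>0$ and $K>\kappa_{\rm D}$. From every ordered initial configuration, (16) has a global solution. Every solution satisfies*
$$\sup_{I\text{ arc}}\Big|\#\{1\le i\le N:x_i(t)\in I\}-\int_I\rho^{\rm d}dx\Big|\le N\mathrm e^{-(K-\kappa_{\rm D})t}+\frac K{K-\kappa_{\rm D}} .$$

*Proof.* The left-hand side is $D:=\|e^N\|_{\rm D}$. The periodic function equal to $F-i$ on $[x_i,x_{i+1})$ is a primitive of $e^N$. Its oscillation is $D$, which gives the classical formula
$$D=1+\max_i\xi_i-\min_i\xi_i .$$
After averaging $\gamma_{ij}$ over coincident agents $j$, Lemma 1 gives $2R|v_i|\le\kappa_{\rm D}D$.

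We have $\ell_i=\min\{\bar\ell,1+\xi_{i+1}-\xi_i\}$ and
$$\dot\xi_i=F_t(x_i,t)+J_i^+\ell_i-J_i^-\ell_{i-1}+\rho^{\rm d}(x_i,t)\,v_i .$$
At an index maximizing $\xi_i$, we have $\ell_i\le1\le\ell_{i-1}$, so $J_i^+\ell_i-J_i^-\ell_{i-1}\le J_i$. At a minimizing index these inequalities reverse. Therefore, almost everywhere,
$$\tfrac d{dt}\max\xi\le c-K\max\xi+\tfrac12\kappa_{\rm D}D,\qquad\tfrac d{dt}\min\xi\ge c-K\min\xi-\tfrac12\kappa_{\rm D}D.\tag{17}$$
Subtracting gives $\dot D\le K-(K-\kappa_{\rm D})D$. The bound follows because $D(0)\le N$.

For existence, first mollify $g$, so that (16) is locally Lipschitz in the state. At an ordered configuration with $x_i=x_{i+1}$,
$$\dot x_{i+1}-\dot x_i=\frac{J_{i+1}^+\ell_{i+1}+J_i^-\ell_{i-1}}{\rho^{\rm d}(x_i,t)}\ge0 .$$
The closed convex set of ordered configurations is therefore invariant, by Nagumo's criterion. By (17) and $D\le N$, positions and velocities are bounded on bounded time intervals, uniformly in the mollification.

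Extract a locally uniform limit of the trajectories and weak-$*$ limits of the interaction terms. The latter lie in $[g](x_i-x_j)$, by the envelope argument of Lemma 3. The limit solves (16). ∎

Every configuration has $D\ge1$, as an arc consisting of one occupied point shows. For $K\ge2\kappa_{\rm D}$, the asymptotic error is thus at most two agents, within a factor two of the best possible. The constant $\kappa_{\rm D}$ is proportional to $N$ because the sum in (6) is not normalized. With the mean-field scaling $f/N$ and a fixed target shape, it is independent of $N$.

### B. Higher dimensions

For bounded densities, under the one-sided condition of Theorem 2, characteristics can replace Lemma 2.

**Proposition 3 (Global convergence on $\mathbb T^n$).** *Let $g\in L^\infty\cap BV(\mathbb T^n;\mathbb R^n)$ with $\operatorname{div}g\le\Lambda\,dx$. Let $\rho^{\rm d}\ge0$ be a static $C^1$ target of mass $N$, and suppose*
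$$K>\bar\kappa:=R\|\operatorname{div}g\|_1+\|\nabla\rho^{\rm d}\|_\infty\|g\|_1 .$$
*For every bounded $\rho^0\ge0$ of mass $N$, the equation $e_t=-Ke+\operatorname{div}(\rho\,(g*e))$ has a global bounded nonnegative solution. Every such solution satisfies $\|e(t)\|_1\le\mathrm e^{-(K-\bar\kappa)t}\|e(0)\|_1$, and $\|e(t)\|_2\to0$ exponentially.*

*Proof.* For bounded $e$, the field $v=g*e$ is Lipschitz. Hence
$$e_t+\operatorname{div}(ev)=-Ke+\operatorname{div}(\rho^{\rm d}v)$$
is solved by Duhamel's formula along the flow of $v$. Push-forward does not increase the $L^1$ norm, and $\|\operatorname{div}(\rho^{\rm d}v)\|_1\le\bar\kappa\|e\|_1$. Grönwall's inequality gives the $L^1$ estimate.

As in Theorem 2, $-\operatorname{div}v\le\Lambda\|e\|_1+\bar\kappa/2$. Along characteristics, therefore,
$$\dot\rho\le(\Lambda\|e\|_1+\bar\kappa/2-K)\rho+KR .$$
This bounds $\rho$ uniformly in time, and $\|e\|_2^2\le\|e\|_\infty\|e\|_1$ gives the $L^2$ claim.

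For mollified kernels $g_k$, the fixed-point construction of Lemma 3 gives solutions that obey these bounds uniformly in $k$. Along a subsequence, $\rho_k(t)$ converges weak-$*$ in $L^\infty$ for every $t$. Since $g_k\to g$ in $L^1$, the velocities converge pointwise and boundedly. The limit is therefore a solution. ∎

## VII. Conclusions

For static targets and BV kernels, one gain makes the limited-sensing error dynamics of [3] globally exponentially stable in $L^1$. For every positive static target, the threshold $R\operatorname{Var}g$ is exact in the worst case over kernels of given variation. It is also attained by a family of truncated kernels. Global convergence in $L^2$ holds under a one-sided condition that cannot be dropped. The same threshold gives a guarantee for every finite population, uniformly in time.

For a particular kernel and target, the least stabilizing gain may be smaller than $\kappa$. Uniqueness after concentration is not established. The finite-population result concerns the labelled upwind law (15), and does not cover implementations based on kernel density estimation. The integral action proposed in [3] is not analysed here.
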